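# Optimal Rates for Locally Smooth Mixing Densities and Distributions in a Class of Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from a mixture of a known one-parameter exponential family, which is either continuous on an interval or supported by consecutive integers. The mixing distribution function has smoothness $\alpha\ge1$ near one interior point of the natural parameter space and is otherwise arbitrary. We assume that $\sup_\theta f(x|\theta)$ decays at most exponentially in $|x|$, as it does in every log-concave family. The optimal rate for estimating the derivative of order $0\le m<\alpha$ is then $c_n^{m-\alpha}$, where $c_n$ is an explicit integral of the Kullback–Leibler divergence truncated at $\log n$. Zhang's rate $(\log n)^{-1/2}$ for the normal family is a special case. For continuous families on a bounded interval, $c_n$ has order $\log\log n$, and we find the exact minimax constant for Lipschitz mixing densities.

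*Key words and phrases.* Mixing distribution, exponential family, minimax rate, harmonic measure, logarithmic integral.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent with the common density

$$f(x;G)=\int f(x|\theta)\,dG(\theta),\qquad f(x|\theta)=q(x)e^{\theta x-\psi(\theta)},\tag{1}$$

with respect to a measure $\mu$. Here $q$ is known and $e^{\psi(\theta)}=\int e^{\theta x}q\,d\mu$. The unknown distribution $G$ lives on the natural parameter space $\Theta=\{\psi<\infty\}$, whose interior $\Theta^\circ$ is nonempty. Put $\mathcal X=\{q>0\}$. In the *continuous case*, $\mu$ is Lebesgue measure and $\mathcal X$ is an open interval. In the *lattice case*, $\mu$ is counting measure and $\mathcal X$ consists of two or more consecutive integers. We estimate $G$, its density $g$ and their derivatives near a point $a\in\Theta^\circ$.

For the normal family, Zhang (1990) proved that the optimal rate is $(\log n)^{-1/2}$ under local Lipschitz conditions. His estimators require a location family, and he noted that his extensions to exponential families were incomplete. We carry out the extension, still with no restriction on the support or the tails of $G$.

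Let $D(\theta)=\psi(\theta)-\psi(a)-(\theta-a)\psi'(a)$. This is the Kullback–Leibler divergence of $f(\cdot|a)$ relative to $f(\cdot|\theta)$, and it is infinite off $\Theta$. Define

$$c(u)=\int_{-\infty}^{\infty}\min\{D(\theta),u\}\,w(\theta-a)\,d\theta,\qquad c_n=c(\log n),\tag{2}$$

where $w(s)=s^{-2}$ in the continuous case and $w(s)=e^{-|s|/2}$ in the lattice case. Our upper bounds assume that, for some $A<\infty$,

$$\sup_{\theta\in\Theta}f(x|\theta)\ge e^{-A(1+|x|)},\qquad\forall\,x\in\mathcal X.\tag{3}$$

Condition (3) holds whenever $q$ is log-concave (Lemma 4). The lower bounds do not need it.

Let $\mathscr G(\alpha,M)$ be the class, defined in (6), of distributions with smoothness $\alpha\ge1$ at $a$. The main result, Corollary 1, is that under (3)

$$\inf_{\hat\lambda_n}\ \sup_{G\in\mathscr G(\alpha,M)}E_G\big|\hat\lambda_n-G^{(m)}(a)\big|^2\asymp c_n^{2(m-\alpha)},\qquad 0\le m<\alpha.\tag{4}$$

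In particular, $1/c_n$ is the optimal rate both for a Lipschitz density and for a Lipschitz distribution function.

**Example 1 (Normal).** Here $D(\theta)=(\theta-a)^2/2$ and $c_n=(8\log n)^{1/2}$.

**Example 2 (Poisson type).** Let $q(x)=(x!)^{-\nu}$, $x=0,1,\dots$, with $\nu>0$. The Poisson family has $\nu=1$. Stirling's formula gives $D(\theta)\asymp e^{\theta/\nu}$ as $\theta\to\infty$, while $D$ grows linearly as $\theta\to-\infty$.

**Example 3 (Bounded observations).** In the continuous case let $\mathcal X$ have finite length $|\mathcal X|$. The limits of $D(\theta)/|\theta|$ at $\pm\infty$ add up to $|\mathcal X|$, so $c_n\sim|\mathcal X|\log\log n$.

Table 1 collects these and other consequences of (2). Its first row includes negative binomial, gamma scale and gamma shape mixtures.

**Table 1.** *Optimal rates under a local Lipschitz condition, for families satisfying* (3)

| Family | Order of $1/c_n$ |
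|---|---|
| Any family with $\Theta\ne\mathbb R$ | $(\log n)^{-1}$ |
| $q(x)=\exp(-\lvert x\rvert^p)$ on $\mathbb R$, $p>1$ | $(\log n)^{-1/p}$ |
| Continuous, with $\mathcal X$ bounded | $(\log\log n)^{-1}$ |
| $q(x)=(x!)^{-\nu}$, $0<\nu<2$ | $(\log n)^{\nu/2-1}$ |
| $q(x)=(x!)^{-2}$ | $(\log\log n)^{-1}$ |
| $q(x)=(x!)^{-\nu}$, $\nu>2$ | $1$ (not identifiable) |

Section 2 shows that the data determine local Fourier transforms of $G$ up to frequencies of order $c_n$, and uses this to estimate densities. Section 3 treats distribution functions. Section 4 gives matching lower bounds and an exact constant for Example 3. There Zhang's cosine perturbation is replaced by one whose frequency varies with $\theta$. The longer proofs are in the Appendix.

Rates for location families go back to Carroll and Hall (1988), Zhang (1990) and Fan (1991). Later advances include Butucea and Tsybakov (2008) and Belomestny and Goldenshluger (2021). We do not consider location families outside (1), such as the Cauchy family.

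The closest work is that of Zhang (1995) and Loh and Zhang (1996) on the nonnegative integers. They found the optimal rate when $f(x|\theta_0)\ge\varepsilon^{x+1}$ for one $\theta_0$, and nearly optimal rates for families of Poisson type. They also allowed unbounded parameters, and we claim no novelty for the upper bounds in Example 2 with $\nu<2$. Condition (3) weakens their first condition by letting $\theta_0$ depend on $x$.

Hengartner (1997) and Roueff and Rydén (2005) obtained optimal $L^2$ rates for discrete mixtures with a known compact mixing support. Comte and Genon-Catalot (2015) studied Poisson mixtures on the half-line under global conditions. For continuous data and compact support, Rebafka and Roueff (2015) found the optimal rate for exponential mixtures and came within a power of $\log\log n$ for gamma shape mixtures. We know of no earlier result that gives the rate for a general class of continuous and lattice families with unrestricted $G$, or the rate in Example 3.

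The analytic tools are classical. Integrals like (2), and the use of outer functions, come from Krein's condition and weighted polynomial approximation; see Koosis (1988) and Lubinsky (2007). The iteration in Lemma 2 is due to Bang (1953); see also Nazarov, Sodin and Volberg (2004). Polyanskiy and Wu (2019) used complex analysis to bound moduli of continuity in mixture problems.

We write $h^*(t)=\int e^{itx}h(x)\,dx$, $F_G$ for the distribution function of (1), and $F_n$ for the empirical distribution function. Constants $C$ and $C_j$ may change from line to line but never depend on $n$, $u$ or $G$. Since $c$ is concave and $c(0)=0$,

$$c(\lambda u)\ge\lambda c(u)\quad(0\le\lambda\le1),\qquad c(u)\le c(1)u\quad(u\ge1).\tag{5}$$

## 2. Fourier estimation of mixing densities

Fix $\delta>0$ with $[a-\delta,a+\delta]\subset\Theta^\circ$, and put $I=[a-\delta/2,a+\delta/2]$. For $\alpha\ge1$ and $M>0$, let $\mathscr G(\alpha,M)$ consist of all distributions $G$ on $\Theta$ such that

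$$|G(a+s)-p_G(s)|\le M|s|^\alpha,\qquad\forall\,|s|\le\delta,\tag{6}$$

for a polynomial $p_G$ of degree less than $\alpha$. For integers $0\le m<\alpha$ we write $G^{(m)}(a)=p_G^{(m)}(0)$. The coefficients of $p_G$ are bounded uniformly over the class, because $|p_G|\le1+M\delta^\alpha$ on $[-\delta,\delta]$.

Let $l=\lceil\alpha\rceil-1$. The subclass $\mathscr H(\alpha,M)$ consists of those $G$ that have $l$ derivatives on $[a-\delta,a+\delta]$ and satisfy $|G^{(l)}(s)-G^{(l)}(t)|\le M|s-t|^{\alpha-l}$ there. Zhang's class $\mathscr G_2(a,\delta,M)$ lies between $\mathscr H(2,M)$ and $\mathscr G(2,M)$.

The following theorem, proved in the Appendix, takes the place of division by a characteristic function.

**Theorem 1.** *Suppose that (3) holds and $c(u)\to\infty$. For each compact interval $S\subset\Theta^\circ$ there is an $\varepsilon>0$ with the following property. Given $\chi\in C^\infty(\mathbb R)$ and $r>0$, there is a $C$ such that, whenever $u\ge1$ and $\|F_{G_1}-F_{G_2}\|_\infty\le e^{-u}$:*

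(i) *If $\chi$ vanishes off $S$, then*
$$\sup_{|t|\le\varepsilon c(u)}\Big|\int\chi(\theta)e^{it\theta}\,d(G_1-G_2)(\theta)\Big|\le Cc(u)^{-r}.$$

(ii) *If $\chi'$ vanishes off $S$, then $|\int\chi\,d(G_1-G_2)|\le Cc(u)^{-r}$.*

We start from a minimum distance estimator of the type studied by Deely and Kruse (1968). Let $\hat G_n$ be a distribution on $\Theta$ with

$$\|F_{\hat G_n}-F_n\|_\infty\le\inf_G\|F_G-F_n\|_\infty+1/n.\tag{7}$$

A measurable choice exists among the distributions with finitely many rational atoms and rational weights, since $\theta\mapsto f(\cdot|\theta)$ is continuous in $L^1(\mu)$.

Let $k$ be a real even function such that $k^*$ is infinitely differentiable, vanishes off $[-1,1]$ and equals 1 near 0. Take $\varepsilon$ from Theorem 1 with $S=[a-\delta,a+\delta]$, and define

$$\tilde G_n(b)=\int K(T(b-\theta))\,d\hat G_n(\theta),\qquad K(x)=\int_{-\infty}^xk(y)\,dy,\qquad T=\varepsilon c_n/4.\tag{8}$$

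**Theorem 2.** *Suppose that (3) holds and $c_n\to\infty$. For $1\le m<\alpha$,*

$$\sup_{\mathscr G(\alpha,M)}E_G\big|\tilde G_n^{(m)}(a)-G^{(m)}(a)\big|^2+\sup_{\mathscr H(\alpha,M)}E_G\sup_I\big|\tilde G_n^{(m)}-G^{(m)}\big|^2=O\big(c_n^{2(m-\alpha)}\big).\tag{9}$$

**Remark.** The estimator (8) does not depend on $\alpha$ or $M$.

**Example 1 (Normal, continuation).** The choice $\alpha=2$, $m=1$ gives the mean squared error $O(1/\log n)$ obtained from Theorem 2 of Zhang (1990).

**Proof of Theorem 2.** Define $G_T$ by (8) with $G$ in place of $\hat G_n$. Put $u=(\log n)/4$, so that $T\le\varepsilon c(u)$ by (5). By (7),
$$\|F_{\hat G_n}-F_G\|_\infty\le2\|F_n-F_G\|_\infty+1/n.$$
Also $P\{\|F_n-F_G\|_\infty>y\}\le2e^{-2ny^2}$ (Massart, 1990). Hence, for large $n$, the event $\Omega_n=\{\|F_{\hat G_n}-F_G\|_\infty\le e^{-u}\}$ has probability at least $1-2e^{-\sqrt n/8}$.

Let $\chi_0$ be smooth, vanish off $S$ and equal 1 on an open interval containing $I$. For $b\in I$,
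$$\tilde G_n^{(m)}(b)-G_T^{(m)}(b)=\int T^mk^{(m-1)}(T(b-\theta))\,d(\hat G_n-G)(\theta).$$
Split the integrand by means of $\chi_0$ and $1-\chi_0$. The integrand has the form $\int e^{it\theta}\sigma(dt)$, where $\sigma$ is a complex measure on $[-T,T]$ of total variation at most $CT^m$. By Theorem 1(i), the first part therefore contributes $O(c_n^{-r})$ on $\Omega_n$, for every $r$. So does the second part, because $k$ is a Schwartz function. Off $\Omega_n$ the difference is at most $CT^m$. Thus

$$\sup_GE_G\sup_I\big|\tilde G_n^{(m)}-G_T^{(m)}\big|^2=O(c_n^{-r}),\qquad\forall\,r>0.\tag{10}$$

With a larger constant, (6) holds for all real $s$. Convolution with $k$ preserves polynomials, so for $0\le m<\alpha$

$$\big|G_T^{(m)}(a)-G^{(m)}(a)\big|=T^m\Big|\int[G(a-s/T)-p_G(-s/T)]k^{(m)}(s)\,ds\Big|\le CT^{m-\alpha}.\tag{11}$$

For $G\in\mathscr H(\alpha,M)$ the same bound holds at every point of $I$. Now (10) and (11) give (9). □

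## 3. Estimation of mixing distributions

The value $G(a)$ depends on mass arbitrarily far from $a$. Theorem 1(ii) controls this mass without moment conditions.

**Theorem 3.** *Suppose that (3) holds and $c_n\to\infty$.*

(i) *The bound (9) holds for $m=0$ and every $\alpha\ge1$.*

(ii) *With the supremum taken over all distributions on $\Theta$,*
$$\sup_GE_G\int_I|\hat G_n(b)-G(b)|\,db=O(1/c_n).$$

**Proof.** We first extend (10) to $m=0$. Write
$$K(T(b-\theta))=\tfrac12+(b-\theta)\int_0^1Tk(yT(b-\theta))\,dy.$$
The last integral equals $\int e^{it\theta}\sigma(dt)$ for a measure on $[-T,T]$ of total variation at most $CT$. Theorem 1(i), applied to $\chi_0(\theta)$ and $\theta\chi_0(\theta)$, therefore handles $\chi_0(\theta)K(T(b-\theta))$.

The function $(1-\chi_0(\theta))K(T(b-\theta))$ is uniformly within $O(T^{-r})$ of $(1-\chi_0(\theta))1\{\theta<b\}$. The latter is smooth, is the same for all $b\in I$, and is covered by Theorem 1(ii). This proves (10) for $m=0$, and (11) gives (i).

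For every distribution function $G$ we have $\int|G(b-y)-G(b)|\,db=|y|$. Hence $\int|G_T-G|$ and $\int|\tilde G_n-\hat G_n|$ are both at most $T^{-1}\int|sk(s)|\,ds$. Together with (10), this gives (ii). □

**Example 2 (Poisson type, continuation).** Without any smoothness of $G$, the estimator (7) has $L^1(I)$ risk $O((\log n)^{\nu/2-1})$ for $\nu<2$ and $O(1/\log\log n)$ for $\nu=2$.

## 4. Lower bounds and optimality

### 4.1. The optimal rate

The next theorem, proved in the Appendix, does not assume (3).

**Theorem 4.** *Let $\alpha\ge1$, $0\le m<\alpha$ and $M>0$. There is an $\varepsilon_0>0$ such that, for all large $n$, two distributions $G_\pm\in\mathscr H(\alpha,M)$ satisfy*

$$\big|G_+^{(m)}(a)-G_-^{(m)}(a)\big|\ge\varepsilon_0c_n^{m-\alpha},\qquad\int_I\big|G_+^{(m)}-G_-^{(m)}\big|\ge\varepsilon_0c_n^{m-\alpha},\tag{12}$$

*while the corresponding laws of $(X_1,\dots,X_n)$ are within $\pi/n$ in total variation.*

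**Corollary 1.** *Suppose that (3) holds, $\alpha\ge1$ and $0\le m<\alpha$.*

(i) *The minimax mean squared error for $G^{(m)}(a)$ has exact order $c_n^{2(m-\alpha)}$ over every class between $\mathscr H(\alpha,M)$ and $\mathscr G(\alpha,M)$.*

(ii) *The same order holds over $\mathscr H(\alpha,M)$ for squared $L^p(I)$ loss, $1\le p\le\infty$.*

(iii) *The minimax $L^1(I)$ risk for $G$ over all distributions on $\Theta$ has exact order $1/c_n$.*

**Proof.** Under one of $G_\pm$, any estimator errs by at least half the distance in (12) with probability at least $(1-\pi/n)/2$. This gives the lower bounds, with $\alpha=1$ and $m=0$ in (iii). If $c_n\to\infty$, Theorems 2 and 3 give the upper bounds. If $c_n$ is bounded, the estimator 0 does. □

The same integral decides identifiability. For earlier sufficient conditions in the lattice case, see Sapatinas (1995).

**Corollary 2.** *Under (3), the map $G\mapsto F_G$ is one-to-one on the distributions on $\Theta$ if and only if $\int D(\theta)w(\theta-a)\,d\theta=\infty$.*

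**Proof.** The integral equals $\lim c(u)$. Suppose that it is infinite and $F_{G_1}=F_{G_2}$. Letting $u\to\infty$ in Theorem 1(ii) shows that the distribution functions $G_1$ and $G_2$ agree on $\Theta^\circ$, and hence everywhere.

If the integral is finite, we are in the lattice case, since $D$ grows at least linearly. Take $a=0$, and let $u\to\infty$ in Lemma 3 of the Appendix with $m=0$. The functions $e^{|\theta|}h$ have a weak-* limit point in $L^\infty$. This yields an integrable $h$ with $\int_{-\infty}^0h>0$ and $\int f(x|\theta)h(\theta)\,d\theta=0$ for all $x$. Its positive and negative parts, once normalized, have the same mixture. □

### 4.2. The exact constant for bounded observations

**Theorem 5.** *In the continuous case, suppose that (3) holds and $|\mathcal X|<\infty$. Then*
$$\lim_{n\to\infty}(\log\log n)^2\inf_{\hat g_n}\sup_{G\in\mathscr H(2,M)}E_G|\hat g_n-g(a)|^2=\Big(\frac{\pi^2M}{2|\mathcal X|}\Big)^2.$$

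The limit depends on the family only through $|\mathcal X|$. The proof is in the Appendix.

**Example 3 (Bounded observations, continuation).** Let $f(\cdot|\theta)$ be the $N(\theta,1)$ density conditioned on a fixed bounded interval. However long the interval is, the optimal rate changes from $(\log n)^{-1/2}$ to $(\log\log n)^{-1}$.

## Appendix

By shifting $\theta$ and replacing $q$ by $f(\cdot|a)$, we assume that $a=0$ and $\psi(0)=0$. In the continuous case we translate $X$ so that $\psi=D$. In the lattice case we translate it by an integer so that $0\in\mathcal X$. These changes preserve $c(u)$ and, with a new $A$, condition (3). By convexity,

$$|\theta|\le C(1+D(\theta)).\tag{13}$$

For Lemmas 1 and 2, assume the hypotheses of Theorem 1. Write $c=c(u)$, $H=G_1-G_2$ and
$$L(z)=\int e^{\theta z-\psi(\theta)}\,dH(\theta).$$
Then $q(x)L(x)=f(x;G_1)-f(x;G_2)$, so the $\mu$-integral of $qL$ over any interval is at most $2e^{-u}$ in absolute value.

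Let $c_+(u)$ be the part of (2) over $\theta>0$. It also satisfies (5). For each $u$ we may replace $(\theta,X)$ by $(-\theta,-X)$, so we assume that $c_+(u)\ge c/2$. Constants are chosen to serve for both orientations.

For $v>0$ put $s(v)=\sup\{\theta:D(\theta)\le v\}$ and $\rho(v)=v/s(v)$. By convexity and (13), $\rho$ is nondecreasing and

$$1/C\le\rho(v)\le Cv,\qquad v\ge1.\tag{14}$$

**Lemma 1.** *Consider the continuous case. For every $B\ge1$ there is an $\varepsilon>0$ such that the following holds for each fixed $r>0$ and all large $u$. If $v=r\log c$ and $\rho(v)/8\le x\le\rho(v)/2$, then $|L(x+it)|\le2e^v$ for all $t$, and*
$$|L(x+it)|\le2e^{-Bv},\qquad|t|\le2\varepsilon c.$$

**Proof.** Call a pair $(s,y)$ of positive numbers *admissible* if $\psi(\theta)\ge y\theta$ for all $\theta>s$. By convexity, $(s(v),\rho(v))$ is admissible, and so is $(s,\psi(s)/s)$ for $0<s\in\Theta$. For an admissible pair and $0\le x\le y$, we have $\theta x-\psi(\theta)\le sx$ for all $\theta$. Also $y\le\sup\mathcal X$. It follows that $L$ is analytic in $0<\operatorname{Re}z<y$ and, by (3), that

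$$|L(x+it)|\le2e^{sx},\qquad q(x)\ge e^{-A(1+x)-sx},\qquad0<x<y.\tag{15}$$

This proves the first assertion.

We use the following form of the two-constants theorem (Ransford, 1995, Section 4.3). Let $F$ be analytic with $|F|\le1$ in the strip $0<\operatorname{Re}z<y$, and let $|F|\le e^{-d}$ on the segment $[y/4,y/2]+it_0$. Then $|F|\le e^{-d\omega}$, where $\omega$ is the harmonic measure of the segment in the slit strip. Since $\omega$ is positive, Hopf's boundary lemma and scaling give an absolute constant $\kappa\in(0,1)$ such that

$$|F(x+it)|\le e^{-\kappa dx/y},\qquad0<x\le y/2,\quad|t-t_0|\le y.\tag{16}$$

*Step 1: the real axis.* Let $B'=64B/\kappa$ and $v_0=\gamma u$, where $\gamma\in(0,1)$ is chosen below. Put $s_0=s(v_0)$ and $y_0=\rho(v_0)$. For $v_0\ge1$, (14), (15) and Cauchy's estimate give $q\ge e^{-C_1v_0}$ and $|L'|\le8e^{v_0}/y_0$ on $[y_0/4,3y_0/4]$.

Let $x\in[y_0/4,y_0/2]$ and $\eta=|L(x)|$. On an interval of length $\eta y_0e^{-v_0}/16\le y_0/8$ starting at $x$, the real function $L$ keeps its sign and has modulus at least $\eta/2$. Integrating $qL$ over this interval gives $\eta^2\le e^{C_2v_0-u}$, with $C_2>0$ independent of $\gamma$. Take $\gamma=1/(C_2+B')$. Then

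$$|L(x)|\le e^{-B'v_0/2}\le e^{-B's_0x},\qquad y_0/4\le x\le y_0/2.\tag{17}$$

*Step 2: propagation.* For $j\ge1$ put $s_j=(\kappa/8)^js_0$ and $y_j=\psi(s_j)/s_j$, so that $y_0\ge y_1\ge\cdots$. Put $t_0=0$ and $t_{j+1}=t_j+y_j$. We claim that for $j\ge0$

$$|L(x+it)|\le2e^{-B's_{j+1}x},\qquad0<x\le y_j/2,\quad|t-t_j|\le y_j.\tag{18}$$

By (17), or by (18) for $j-1$, we have $|L(x+it_j)|\le2e^{-B's_jx}$ on $[y_j/4,y_j/2]$. Apply (16) to $F(z)=L(z)e^{-s_jz}/2$ with $y=y_j$ and $d=B's_jy_j/4$. This bounds $|L|$ by $2\exp\{(1-\kappa B'/4)s_jx\}$ in the stated range. Since $\kappa B'\ge8$, (18) follows.

For large $u$ we have $v\le v_0$, by (5). Let $J$ be the last index with $s_J\ge s(v)$. For $j\le J$ we have $y_j\ge\rho(v)$ and $s_{j+1}\ge\kappa s(v)/8$. Hence (18) and the identity $L(\bar z)=\overline{L(z)}$ give $|L(x+it)|\le2e^{-Bv}$ for $\rho(v)/8\le x\le\rho(v)/2$ and $|t|\le t_{J+1}$.

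*Step 3: the height reached.* Since $\psi(\theta)\le y_j\theta$ for $0<\theta<s_j$,
$$c_+(v_0)\le\frac{v_0}{s_0}+\sum_{j=0}^J\int_{s_{j+1}}^{s_j}\frac{y_j}{\theta}\,d\theta+c(v)\le[1+\log(8/\kappa)]\,t_{J+1}+c(v).$$
By (5), $c_+(v_0)\ge\gamma c/2$ and $c(v)=O(\log c)$. Thus $t_{J+1}\ge2\varepsilon c$ for large $u$, with $\varepsilon$ independent of $r$. □

**Lemma 2.** *In the lattice case let $\Lambda(t)=\int\cos(te^{\theta/2})e^{-\psi(\theta)}\,dH(\theta)$. Then $|\Lambda|\le C$, and there is an $\varepsilon_1>0$ such that, for large $u$,*
$$|\Lambda(t)|\le Ce^{-\sqrt c},\qquad|t|\le\varepsilon_1c.$$

**Proof.** If $\mathcal X$ were bounded above, $c_+$ would be bounded. So we may assume that $\mathcal X\supset\{0,1,\dots\}$. Put $\Gamma_j=\sup_\Theta e^{j\theta/2-\psi(\theta)}$. By (3),

$$e^{-A(1+x)}\le q(x)\Gamma_{2x}\le1,\qquad x=0,1,\dots.\tag{19}$$

Also $\Gamma_0\ge1$ and $\Gamma_j^2\le\Gamma_{j-1}\Gamma_{j+1}$. Thus every $\Gamma_j$ is finite, the ratios $d_j=\Gamma_{j-1}/\Gamma_j$ are nonincreasing, and $|\Lambda^{(j)}|\le2\Gamma_j$.

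Following Bang, define
$$b(t)=\sup_{j\ge0}\frac{|\Lambda^{(j)}(t)|}{2e^j\Gamma_j},\qquad N=\Big\lfloor\frac u{A+1}\Big\rfloor.$$
The odd derivatives of $\Lambda$ vanish at 0, and $|\Lambda^{(2x)}(0)|=|L(x)|\le2e^{-u}/q(x)$. By (19), $b(0)\le e^{-N}$.

Suppose that $b(t)\le e^{-p}$ for an integer $p\ge1$, and let $0\le s\le d_p/e$. For $j<p$, Taylor's formula with a remainder involving $\Lambda^{(p)}$ gives
$$|\Lambda^{(j)}(t+s)|\le\sum_{i=0}^{p-j}2e^{j+i-p}\Gamma_{j+i}\frac{s^i}{i!}\le2e^{j-p}\Gamma_j\exp(es/d_p).$$
The terms of $b$ with $j\ge p$ never exceed $e^{-p}$. Hence $b(t+s)\le e^{1-p}$. Let $v=\lceil\sqrt c\,\rceil$, which is less than $N$ for large $u$. Iterating from $p=N$ down to $p=v+1$ gives

$$|\Lambda(t)|\le2\Gamma_0e^{-v},\qquad|t|\le e^{-1}\sum_{v<p\le N}d_p.\tag{20}$$

It remains to bound the sum from below. Put $\tau_p=-2\log d_p$, a nondecreasing sequence. For every $\theta\ge0$, (19) yields
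$$e^{\psi(\theta)}\le1+\sum_{x\ge0}\frac{e^{\theta x}}{\Gamma_{2x}}\le3\exp\Big\{\frac12\sum_{p\ge1}(\theta+1-\tau_p)^+\Big\}.$$
Therefore
$$\min\{D(\theta),N\}\le C(1+\theta)+\sum_{p\le N}(\theta+2-\tau_p)^+.$$
Indeed, if $\theta+1\le\tau_N$, the terms with $p>N$ in the preceding display vanish. Otherwise each of the $N$ terms in the last sum is at least 1.

Integration against $e^{-\theta/2}$ gives $c_+(N)\le C+4e\sum_{p\le N}d_p$. Now $c_+(N)\ge Nc/(2u)$, while $\sum_{p\le v}d_p\le vd_1=o(c)$. The lemma follows from (20). □

**Proof of Theorem 1.** Only large $u$ need be considered. Write $S=[b_1,b_2]$. In view of (i) and $\int dH=0$, it suffices in (ii) to take $\chi=0$ to the left of $S$ and $\chi=1$ to its right.

*Continuous case.* Take $v=r\log c$ and $x$ as in Lemma 1. Suppose that a smooth function $\phi$ satisfies

$$\|\phi^{(j)}\|_1\le C_je^{C_0v},\qquad j\ge0,\tag{21}$$

where $C_0$ depends only on the family and $S$. Apply Lemma 1 with $B=C_0+1$. Fourier inversion gives

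$$\int\phi(\theta)e^{(x+it)\theta-\psi(\theta)}\,dH(\theta)=\frac1{2\pi}\int\phi^*(s)L(x+i(t-s))\,ds.\tag{22}$$

For $|t|\le\varepsilon c$, split the last integral at $|s|=\varepsilon c$. It is bounded by $Ce^{-v}+C_je^{(C_0+1)v}c^{1-j}$, which is $O(c^{-r})$ for large $j$. By (14), the function $\phi(\theta)=\chi(\theta)e^{\psi(\theta)-x\theta}$ satisfies (21). This proves (i).

For (ii), let $x_-$, $x_0$ and $x_+$ be $\rho(v)/8$, $\rho(v)/4$ and $\rho(v)/2$. Then
$$\chi(\theta)-P_\theta\{X>x_0\}=\phi_+(\theta)e^{x_+\theta-\psi(\theta)}-\phi_-(\theta)e^{x_-\theta-\psi(\theta)},$$
where
$$\phi_+(\theta)=\chi(\theta)\int_{y\le x_0}e^{\theta(y-x_+)}q(y)\,dy,\qquad\phi_-(\theta)=(1-\chi(\theta))\int_{y>x_0}e^{\theta(y-x_-)}q(y)\,dy.$$
Leibniz's rule and integration over $\theta\ge b_1$ give
$$\|\phi_+^{(j)}\|_1\le C_j\sum_{i=0}^j\int_{y\le x_0}(x_+-y)^{i-1}e^{b_1(y-x_+)}q(y)\,dy.$$
Here $x_+-y\ge1/C$ and $x_+\le Cv$, and $f(\cdot|b_1)$ has moments of all orders. So $\phi_+$ satisfies (21). The same argument with $b_2$ applies to $\phi_-$. Since $|\int P_\theta\{X>x_0\}\,dH|\le e^{-u}$, part (ii) follows from (22) with $t=0$ and (5).

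*Lattice case.* For a smooth even $\phi$ with $\phi$ and $\phi^*$ integrable,

$$\int\phi(e^{\theta/2})e^{-\psi(\theta)}\,dH(\theta)=\frac1{2\pi}\int\phi^*(s)\Lambda(s)\,ds.\tag{23}$$

By Lemma 2 this is $O(c^{-r})$, provided that $|\phi^*|\le C$ and that $|\phi^*(s)|\le C_j|s|^{-j}$ for $|s|\ge\varepsilon_1c$ and all $j$.

For (i), take $\phi(y)=\chi(\theta)e^{\psi(\theta)+it\theta}$ with $\theta=2\log|y|$, and let $\varepsilon=\varepsilon_1e^{b_1/2}/4$. The integral defining $\phi^*(s)$ has a fixed amplitude and the phase $sy+2t\log|y|$. Let $|t|\le\varepsilon c$ and $|s|\ge\varepsilon_1c$. On the support of $\phi$, the first derivative of the phase has modulus at least $|s|/2$, and its higher derivatives are $O(|s|)$. Repeated integration by parts gives the required decay.

For (ii), we have $\chi(\theta)-P_\theta\{X\ge0\}=e^{-\psi(\theta)}\phi(e^{\theta/2})$ with
$$\phi(y)=\chi(2\log|y|)\sum_{x<0}q(x)y^{2x}-[1-\chi(2\log|y|)]\sum_{x\ge0}q(x)y^{2x}.$$
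Because $S\subset\Theta^\circ$, this fixed even function is smooth. It and all its derivatives are $O(y^{-2})$ at infinity. Thus (23) applies, and $|\int P_\theta\{X\ge0\}\,dH|\le e^{-u}$ completes the proof. □

The lower bounds rest on the following construction, which uses neither (3) nor $c(u)\to\infty$.

**Lemma 3.** *Fix an integer $m\ge0$. For all large $u$ there are a number $T\ge1$ with $T\asymp c(u)$ and a real function $h$, vanishing off $\Theta$, such that*

$$|h(\theta)|\le e^{-|\theta|},\qquad\int\Big|\int f(x|\theta)h(\theta)\,d\theta\Big|\,\mu(dx)\le2\pi e^{-u}.\tag{24}$$

*The function $H(\theta)=\int_{-\infty}^\theta h$ satisfies $|H^{(j)}|\le C_jT^{j-1}$ on $[-\delta,\delta]$ for all $j\ge0$. Both $H^{(m)}(0)$ and $\int_I|H^{(m)}|$ are at least $T^{m-1}/C$.*

**Proof.** *Step 1: construction.* Fix $\eta>0$ with $[-\delta-4\eta,\delta+4\eta]\subset\Theta^\circ$. For large $u$ this interval lies in the bounded interval $\{D\le u\}$. Shorten the latter by $\eta$ at each end to obtain $[\theta_-,\theta_+]$. Let $D_u=D$ on $[\theta_-,\theta_+]$ and $D_u=u$ elsewhere. By (13), choose $B\ge4$ with
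$$|\psi(\theta)|+2|\theta|\le B(1+D(\theta))/4,\qquad\theta\in\Theta.$$

In the continuous case put $\Phi(\zeta)=1+\zeta$ and $Y=\infty$. In the lattice case put $\Phi(\zeta)=e^{\zeta/2}$ and $Y=\pi$. Define $p$ on the real line by $p(\Phi(\theta))=B(1+D_u(\theta))$, taking $p$ even in the lattice case. The weights $(1+\theta^2)^{-1}$ and $e^{-|\theta|/2}$ change by bounded factors under fixed shifts, so

$$\int\frac{p(s)}{1+s^2}\,ds\le Cc(u).\tag{25}$$

For $\operatorname{Im}z>0$ let

$$Q(z)=\frac1{\pi i}\int\Big(\frac1{s-z}-\frac s{1+s^2}\Big)p(s)\,ds.\tag{26}$$

Its real part is the Poisson integral of $p$. If $p$ is even, $Q$ is real on the imaginary axis. For $T\ge1$ define
$$W(\zeta)=\Phi'(\zeta)\exp\{iT\Phi(\zeta)-Q(\Phi(\zeta))\}.$$
This function is bounded and analytic in the rectangle $(\theta_-,\theta_+)\times(0,Y)$. It is continuous up to the boundary, except possibly at $\theta_\pm$. Let $h=e^\psi\operatorname{Re}W$ on $(\theta_-,\theta_+)$ and $h=0$ elsewhere. The amplitude
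$$\omega(\theta)=e^{\psi(\theta)}|W(\theta)|=\Phi'(\theta)e^{\psi(\theta)-B(1+D(\theta))}$$
is smooth, positive, independent of $u$ and $T$, and at most $e^{-|\theta|}$.

*Step 2: the mixture.* For $x\in\mathcal X$ and $\theta_-<\theta\le\theta_+$, Cauchy's theorem gives

$$\operatorname{Re}\int_{\theta_-}^\theta e^{sx}W(s)\,ds=V_x(\theta_-)-V_x(\theta),\qquad V_x(\theta)=\operatorname{Re}\Big\{i\int_0^Ye^{(\theta+iy)x}W(\theta+iy)\,dy\Big\}.\tag{27}$$

The top side makes no contribution. In the continuous case this is because $|W(\theta+iy)|\le e^{-Ty}$. In the lattice case it is because $e^{\zeta x}$ is real and $W(\zeta)$ is purely imaginary when $\operatorname{Im}\zeta=\pi$.

If $\operatorname{Re}\zeta=\theta_\pm$, the set where $p=B(1+u)$ has harmonic measure at least $1/2$ at $\Phi(\zeta)$. In the continuous case, $\Phi(\zeta)$ lies directly above the endpoint of a half-line in that set. In the lattice case, it lies on a semicircle, and that set contains either the diameter or its complement. Thus $\operatorname{Re}Q(\Phi(\zeta))\ge B(1+u)/2$, whereas $e^{\psi(\theta_\pm)}|\Phi'(\zeta)|\le e^{B(1+u)/4}$. Since $\int_0^Ye^{-T\operatorname{Im}\Phi}\,dy\le\pi$,

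$$\int|V_x(\theta_\pm)|\,q(x)\,\mu(dx)\le\pi e^{-u}.\tag{28}$$

This proves (24).

*Step 3: local behavior.* On the set $|\operatorname{Re}\zeta|\le\delta$, $0\le\operatorname{Im}\zeta\le1$,
$$|(Q\circ\Phi)^{(j)}|\le C_jc(u),\qquad j\ge1.$$
To see this, split $p$ by a smooth cutoff that equals 1 on $\Phi([-\delta-\eta,\delta+\eta])$ and vanishes off $\Phi([-\delta-2\eta,\delta+2\eta])$. The near part is smooth, compactly supported and independent of $u$, so its Cauchy integral has bounded derivatives. The far part is controlled by (25).

On $[-\delta,\delta]$ write $e^\psi W=\omega e^{i\varphi}$, with $\varphi=T\Phi-\operatorname{Im}Q\circ\Phi$. Take $T\in[C_*c(u),C_*c(u)+2\pi]$ for a large constant $C_*$. Then $T/C\le\varphi'\le CT$ and $|\varphi^{(j)}|\le C_jT$ for $j\ge1$, with constants independent of $C_*$. We claim that, uniformly on $[-\delta,\delta]$,

$$H^{(j)}=\omega\,(\varphi')^{j-1}\cos(\varphi+(j-1)\pi/2)+O(T^{j-2}),\qquad j\ge0.\tag{29}$$

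For $j\ge1$, differentiate $h=\omega\cos\varphi$. For $j=0$, let $Z(\zeta)=\int e^{\zeta x}q\,d\mu$. By (27) and (28),
$$H(\theta)=-\operatorname{Re}\Big\{i\int_0^Y(ZW)(\theta+iy)\,dy\Big\}+O(e^{-u}).$$
We have $|Z(\theta+iy)|\le C$, $Z(\theta+iy)=e^{\psi(\theta)}+O(y)$ and $|W(\theta+iy)|\le Ce^{-Ty/C}$. For $y\le1$, Taylor's formula gives
$$\log W(\theta+iy)-\log W(\theta)=-y\varphi'(\theta)+O(y+Ty^2).$$
Using $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, we obtain
$$\big|(ZW)(\theta+iy)-\omega(\theta)e^{i\varphi(\theta)-y\varphi'(\theta)}\big|\le C(y+Ty^2)e^{-Ty/C}.$$
For $1<y<Y$ this bound holds for each term separately. Integration in $y$ proves (29) for $j=0$, since $e^{-u}\le T^{-2}$ for large $u$.

The upper bounds on $H^{(j)}$ follow from (29). Since $\varphi(0)=T-\operatorname{Im}Q(1)$, we can choose $T$ so that the cosine in (29) equals 1 at $\theta=0$ when $j=m$. Since $\varphi'\asymp T$, the integral of the modulus of that cosine over $I$ is bounded below. For large $C_*$, the leading term in (29) therefore gives both lower bounds. □

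**Proof of Theorem 4.** Apply Lemma 3 with $u=2\log n$, so that $T\asymp c_n$. Let $g_0$ be the probability density on $\Theta$ proportional to $1/\cosh\theta$. Then $g_0\ge e^{-|\theta|}/\pi$ on $\Theta$. By (24), $|\int h|\le2\pi n^{-2}$. Thus $h_1=h-g_0\int h$ has integral 0, and $|h_1|\le4g_0$ for large $n$.

Let $\Delta$ be a point mass in $\Theta\setminus[-\delta,\delta]$. For $0<b<1$ define
$$dG_\pm=(1-b)\,d\Delta+b\,(g_0\pm T^{1-\alpha}h_1/4)\,d\theta.$$
These are probability distributions because $\alpha\ge1$. On $[-\delta,\delta]$,
$$|H^{(l)}(s)-H^{(l)}(t)|\le C\min(T^{l-1},T^l|s-t|)\le CT^{\alpha-1}|s-t|^{\alpha-l}.$$
Hence $G_\pm\in\mathscr H(\alpha,M)$ for a small fixed $b$. On the same interval,
$$G_+^{(m)}-G_-^{(m)}=\tfrac12bT^{1-\alpha}\big(H^{(m)}+O(n^{-2})\big),$$
which gives (12). Finally, (24) gives $\int|f(x;G_+)-f(x;G_-)|\,d\mu\le2\pi n^{-2}$. The total variation distance between the product laws is therefore at most $\pi/n$. □

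**Proof of Theorem 5.** Put $T_n=\pi^{-1}|\mathcal X|\log\log n$ and fix a small $\eta>0$.

*Upper bound.* Take $u=(\log n)/4$, and let $L$ be as in the proof of Theorem 1. Choose a closed interval $J\subset\mathcal X$ of length $|J|>(1-\eta/2)|\mathcal X|$, with midpoint $x_0$. Since $q$ has mass on both sides of $J$, we have $\theta x-\psi(\theta)\le C$ for $x\in J$ and all $\theta$. Thus $|L|\le C$ in the strip over $J$, and $q\ge1/C$ on $J$ by (3). The argument in Step 1 of Lemma 1 gives $|L|\le Ce^{-u/2}$ on the middle half of $J$.

By Hopf's lemma, the harmonic measure of that segment in the slit strip is at least $C^{-1}\cos(\pi(x-x_0)/|J|)$ at $x\in J$. By the maximum principle in each half-strip, it is at least $C^{-1}e^{-\pi|t|/|J|}$ at $x_0+it$. Hence, for some $\gamma>0$,
$$|L(x_0+it)|\le C\exp(-u^\gamma/C),\qquad|t|\le(1-\eta/2)T_n.$$
Apply (22) to the fixed function $\chi(\theta)e^{\psi(\theta)-x_0\theta}$. This extends Theorem 1(i) to $|t|\le T:=(1-\eta)T_n$. Consequently (10) holds for $m=1$ with this $T$ and any Schwartz kernel whose Fourier transform vanishes off $[-1,1]$.

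There is a real entire function $K_0$ of exponential type 1 with $\|K_0-1_{(0,\infty)}\|_1=\pi/2$ (Vaaler, 1985, Theorem 4, after rescaling). Let $K$ be as in (8). Let $\beta$ be a real Schwartz function with $\beta(0)=1$ and $\beta^*=0$ off $[-1,1]$. As $\lambda\downarrow0$, the $L^1$ distance between $K_0$ and
$$K(x)+\beta(\lambda x)(K_0(x)-K(x))$$
tends to 0. By the Paley–Wiener theorem, the derivative of the latter is a Schwartz function with spectrum in $[-1-\lambda,1+\lambda]$. After a dilation we obtain a kernel $k_1=K_1'$ of the required kind with $\|K_1-1_{(0,\infty)}\|_1\le\pi/2+\eta$.

Extend $g$ from $[-\delta,\delta]$ continuously to a function $\bar g$ that is constant on each side of this interval. Uniformly over $\mathscr H(2,M)$, the kernel $k_1$ gives
$$|G_T'(0)-g(0)|\le\Big|\int\bar g'(-s)[K_1(Ts)-1\{s>0\}]\,ds\Big|+O(T^{-2})\le\frac{M(\pi/2+\eta)}T+O(T^{-2}).$$
Combine this with (10) and let $\eta\downarrow0$.

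*Lower bound.* Let $P(x)=\sum_{j=1}^Na_j\cos jx$ be a Fejér mean of the $2\pi$-periodic function equal to $\pi/2-|x|$ on $[-\pi,\pi]$. Then $|P'|\le1$, and $P(0)\ge\pi/2-\eta$ for a large fixed $N$. Put $\beta(\zeta)=(\sin(R\zeta)/(R\zeta))^2$, with $R$ so large that $\beta e^\psi\le1+\eta$ on $[-\delta,\delta]$.

Take $u=2\log n$, and let $\theta_-<0<\theta_+$ solve $\psi(\theta_\pm)=u$. Then $|\theta_\pm|\asymp u$. Let $p=0$ on $[-2\delta,2\delta]$, $p=(1+\eta)\psi$ on the rest of $[\theta_-,\theta_+]$, and $p=4u$ elsewhere. With $Q$ as in (26), define
$$U(\zeta)=\exp\{i(2R+1)\zeta-Q(\zeta)+Q(0)\},\qquad W=\beta\sum_{j=1}^Na_jU^j.$$
Let $h=e^\psi\operatorname{Re}W$ on $(\theta_-,\theta_+)$ and $h=0$ elsewhere.

Since $Q(0)$ is imaginary and $|\beta(\zeta)|\le e^{2R\operatorname{Im}\zeta}$, we have $|W|\le C\exp(-\operatorname{Im}\zeta-\operatorname{Re}Q)$. Also $\operatorname{Re}Q\ge2u$ above $\theta_\pm$. The contour identity (27), with $Y=\infty$, therefore gives
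$$\int\Big|\int f(x|\theta)h(\theta)\,d\theta\Big|\,dx\le Cn^{-2}.$$
Moreover $|h|\le Ce^{-\eta\psi}$.

On $[-\delta,\delta]$ we have $U=e^{i\varphi}$, where $\varphi(0)=0$ and, uniformly,
$$\varphi'(\theta)=2R+1+\frac1\pi\int\frac{p(s)}{(s-\theta)^2}\,ds=(1+\eta+o(1))T_n.$$
The last equality uses the limits in Example 3. On this interval $h=\beta e^\psi P(\varphi)$. Hence $h(0)\ge\pi/2-\eta$ and $|h'|\le((1+\eta)^2+o(1))T_n$ there.

Let $g_0\ge e^{-\eta\psi}/C$ be a fixed probability density that is constant on $[-\delta,\delta]$. For large $n$,
$$g_\pm=g_0\pm\frac M{(1+\eta)^3T_n}\Big(h-g_0\int h\Big)$$
are densities of members of $\mathscr H(2,M)$. The corresponding sample laws are within $O(1/n)$ in total variation. So the minimax mean squared error is at least $(1-o(1))(g_+(0)-g_-(0))^2/4$. Let $n\to\infty$ and then $\eta\downarrow0$. □

The last lemma verifies (3) for log-concave families.

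**Lemma 4.** *If $\log q$ is concave on $\mathcal X$, then (3) holds.*

**Proof.** In the lattice case, interpolate $\log q$ linearly. Let $-\theta_x$ be a supporting slope of $\log q$ at $x$. For $b>0$ and $\theta=\theta_x-b$,

$$q(y)e^{\theta y}\le q(x)e^{\theta x}e^{b(x-y)},\qquad y\in\mathcal X.\tag{30}$$

If $\mathcal X$ is bounded below, integrate (30) with $b=1$. This shows that $\theta\in\Theta$ and $f(x|\theta)\ge e^{-x}/C$. The case of $\mathcal X$ bounded above is symmetric.

Otherwise, fix $y_0\in\mathcal X$ at which $\log q$ has a supporting slope $2b>0$. For $x$ to the right of a mode we have $\theta\ge-b$, so
$$q(y)e^{\theta y}\le q(y_0)e^{\theta y_0}e^{b(y-y_0)},\qquad y\le y_0.$$
Using (30) for $y\ge y_0$ and integrating gives $f(x|\theta)\ge e^{-bx}/C$. Points to the left of the mode are treated in the same way. □
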